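# Estimation of the Index of Stability under Unknown Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of stability $\alpha$ of a tempered stable law decides whether the associated Lévy process has finite variation, but parametric estimates of $\alpha$ depend strongly on the chosen tempering function. We estimate $\alpha$ from $n$ i.i.d. observations in $\mathbb R^d$ when the completely monotone tempering function is unknown. Our estimator is the largest index compatible with the empirical characteristic function. Its only input is a confidence level, and it is an upper confidence bound for every $n$. It converges at rate $n^{-1/2}$ under classical tempering, and it adapts to the tail of the Bernstein measure of the tempering function. For tails $\exp(-\lambda^\gamma)$ there is a phase transition at $\gamma=\alpha$. With $\vartheta=(1+1/\gamma)/(1+1/\alpha)$, the minimax error is $n^{-1/2}\exp(\Theta((\log n)^{\vartheta}))$ for $\gamma>\alpha$ and $\exp(-\Theta((\log n)^{1/\vartheta}))$ for $\gamma<\alpha$. For tails $\lambda^{-\beta}$ it has exact order $(\log n)^{-\beta(1+1/\alpha)}$. For arbitrary tails, we give necessary and sufficient conditions for polynomial and for nearly parametric rates. The same approach shows that six cumulants identify the classical tempered stable distribution globally.

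***Keywords:*** Tempered stable distributions; Blumenthal–Getoor index; Minimax rates; Adaptive estimation; Empirical characteristic function

*2020 Mathematics Subject Classification:* 60E07; 60G51; 62C20; 62G05; 62G15

## 1 Introduction

We ask how well the index of stability of a tempered stable law can be estimated if the tempering function is not specified. The aim is a single procedure that is valid for every tempering function in the class of Rosiński (2007) and converges at the optimal rate.

The index $\alpha$ measures the activity of the small jumps. The paths have finite variation exactly if $\alpha<1$, and deciding this for asset returns was a main motive of Carr et al. (2002). In practice, one selects a tempering function and fits the resulting parametric family. Massing (2023) develops asymptotic theory for three such families and leaves general tempering functions open. His empirical results show why the question matters. On three financial series, the estimates of $\alpha$ lie between 1.71 and 1.87 without tempering, and between 0.37 and 0.66 with exponential tempering.

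The closest semiparametric result is due to Belomestny (2010). He assumes that the characteristic exponent is a multiple of $|t|^\alpha(1+O(|t|^{-\varkappa}))$, apart from a drift, with $\alpha\le\bar\alpha$. He obtains the minimax rate $(\log n)^{-\varkappa/\bar\alpha}$. Reiß (2013) studies related testing problems. Trabs (2014) obtains polynomial rates in self-decomposable models, but needs a polynomially decaying characteristic function, which excludes $\alpha>0$. Polynomial rates for $\alpha$ are known for high-frequency data (Aït-Sahalia and Jacod 2009, Bull 2016, Mies 2020). For a fixed sampling interval and unknown tempering, we are not aware of a published rate faster than logarithmic.

We make three contributions. First, we construct an estimator that is a finite-sample upper confidence bound for $\alpha$ on the whole class of Rosiński (2007), in any dimension. Second, we derive minimax rates on subclasses ranging from classical to very rough tempering, and show that this one estimator attains all of them. The rate is $n^{-1/2+o(1)}$ on large infinite-dimensional classes, although the characteristic function decays like $\exp(-c|t|^\alpha)$. We characterize exactly the tail conditions under which this happens. Third, we prove global identification of the classical tempered stable law by cumulants, for which Küchler and Tappe (2013) and Massing (2023) give local results.

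Several ideas come from earlier work. Optimizing a functional over a confidence neighborhood to get a one-sided bound goes back to Donoho (1988). Neumann and Reiß (2009) fit Lévy triplets nonparametrically by minimum distance to the empirical characteristic function. Lindsay (1989) identifies the common variance of a normal mixture as the largest value that keeps the mixing measure positive, and our use of positivity is modeled on this. Lower bounds by moment matching and Gauss quadrature appear in Wu and Yang (2020). Hackmann and Kuznetsov (2016) apply Gauss quadrature to completely monotone jumps. Our main new tools are a Bessel transform that turns the problem into a Hausdorff moment problem, and a weighted extrapolation formula that produces the least favorable laws.

Section 2 defines the model classes and Section 3 the estimators. Section 4 states the results, and Section 5 applies them to testing for finite variation. Section 6 lists open points. The proofs are in the appendix.

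## 2 Tempered stable distributions

### 2.1 General tempering functions

For $\alpha\in(0,2)$, let $TS_\alpha$ be the set of infinitely divisible laws on $\mathbb R^d$ with arbitrary shift, no Gaussian part, and Lévy measure

$$\Pi(B)=\int_{\mathbb S^{d-1}}\int_0^\infty \mathbf 1_B(r\xi)\,\frac{q(r,\xi)}{r^{1+\alpha}}\,dr\,\sigma(d\xi),\qquad q(r,\xi)=\int_{[0,\infty)}e^{-\lambda r}Q_\xi(d\lambda).$$

By Bernstein's theorem, this covers all completely monotone tempering functions. We allow mass at $\lambda=0$, so stable laws are included. We call $Q=\int Q_\xi\,\sigma(d\xi)$ the *rate measure* and write $|Q|$ for its total mass. The measure $\Pi$ is a Lévy measure if and only if $\int(1+\lambda)^{\alpha-2}Q(d\lambda)<\infty$. The law is *proper* if $0<|Q|<\infty$. In that case $\alpha$ is its Blumenthal–Getoor index, and we write $\alpha=\alpha(P)$.

The classes are nested (Maejima and Nakahara 2009, Grabchak 2012). Indeed, $r^{-\varepsilon}$ is the Laplace transform of $F_\varepsilon(d\lambda)=\lambda^{\varepsilon-1}d\lambda/\Gamma(\varepsilon)$. Hence

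$$P\in TS_{\alpha+\varepsilon}\text{ with rate measure }Q\quad\Longrightarrow\quad P\in TS_\alpha\text{ with rate measure }Q*F_\varepsilon. \tag{1}$$

### 2.2 Model classes

Fix $0<\underline\alpha<\bar\alpha<2$ and $M>1$. An *envelope* is a nonincreasing function $h:[0,\infty)\to[0,1]$ with $h(0+)=1$ and $h(\infty)=0$. Let $\mathcal P(h)$ be the set of proper laws with

$$\alpha\in[\underline\alpha,\bar\alpha],\qquad |Q|\ge 1/M,\qquad Q([\lambda,\infty))\le Mh(\lambda)\quad\text{for all }\lambda\ge0 .$$

Every proper law belongs to some class of this form. The shift and the directions of the jumps are unrestricted. For a fixed scale $s>0$, our main envelopes are

$$h_\gamma(\lambda)=e^{-(\lambda/s)^\gamma},\qquad h_\infty=\mathbf 1_{[0,s]},\qquad h^{\rm pol}_\beta(\lambda)=(1+\lambda)^{-\beta},$$

where $\gamma,\beta>0$. We write $\mathcal P_m$ for the laws in $\mathcal P(h_\infty)$ whose rate measure has at most $m$ support points.

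The tail of $Q$ describes the regularity of the tempering function at $r=0$. For suitable constants, the following examples belong to these classes.

- Stable laws, the tempered stable subordinator (TSS) and the classical tempered stable (CTS) law lie in $\mathcal P_2$.
- Arbitrary mixtures of exponential tempering functions with bounded rates lie in $\mathcal P(h_\infty)$.
- The envelope $h_1$ corresponds to analyticity of $\int q(r,\xi)\sigma(d\xi)$ at $r=0$. An example is $q(r)=(1+r)^{-\ell}$.
- The function $q(r)=\exp(-r^\beta)$ with $\beta<1$ has envelope $h^{\rm pol}_\beta$.

## 3 Estimation Methods

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and characteristic function $\varphi_P$.

### 3.1 The largest compatible index

Put $\hat\varphi_n(t)=n^{-1}\sum_j e^{it\cdot X_j}$. Let $\pi$ be the probability density on $\mathbb R^d$ proportional to $(1+|t|^2)^{-(d+1)/2}$, and define

$$D_n(a)=\inf_{\tilde P\in TS_a}\|\hat\varphi_n-\varphi_{\tilde P}\|_{L^2(\pi)},\qquad a\in(0,2).$$

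This is the unweighted criterion of the method of moments with a continuum of conditions (see Carrasco and Kotchoni 2017), minimized over all tempering functions. By (1), $D_n$ is nondecreasing. For $p\in(0,1)$, set

$$\hat\alpha_{n,p}=\sup\{a\in(0,2):D_n(a)\le\tau_p\,n^{-1/2}\},\qquad \tau_p=1+\sqrt{2\log(1/p)},$$

with $\sup\emptyset=0$. The estimator is measurable, because $D_n(a)$ is continuous in the data and the supremum can be restricted to rational $a$. It uses no frequency cutoff and no knowledge of $\underline\alpha,\bar\alpha,M$ or $h$.

### 3.2 Cumulant matching

The CTS law on $\mathbb R$ has mean $\mu$ and Lévy density $\delta_\pm e^{-\lambda_\pm|y|}|y|^{-1-\alpha}$ on $\pm y>0$. Its cumulants are $\kappa_1=\mu$ and

$$\kappa_j=\Gamma(j-\alpha)\big(\delta_+\lambda_+^{\alpha-j}+(-1)^j\delta_-\lambda_-^{\alpha-j}\big),\qquad j\ge2 .$$

The generalized method of cumulants (GMC) of Massing (2023) estimates $\theta=(\alpha,\delta_+,\delta_-,\lambda_+,\lambda_-,\mu)$ by applying the generalized method of moments to the first six or more moments.

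## 4 Asymptotic results

We begin with a statement that needs no condition on the tempering function or on the sample size.

**Theorem 1.** *For all $n\ge1$, $p\in(0,1)$, $\alpha\in(0,2)$ and $P\in TS_\alpha$, we have $P^n(\hat\alpha_{n,p}\ge\alpha)\ge1-p$.*

The minimax error on a class $\mathcal P$ is

$$e_n(\mathcal P)=\inf\Big\{\rho>0:\ \sup_{P\in\mathcal P}P^n(|\tilde\alpha-\alpha(P)|>\rho)\le\tfrac14\text{ for some estimator }\tilde\alpha\Big\}.$$

From now on,

$$L=\log n,\qquad \vartheta=\frac{1+1/\gamma}{1+1/\bar\alpha}\quad(\text{with }1/\infty=0).$$

The letters $c,C$ denote positive constants that depend only on $d$ and on the class. They may change from line to line.

| | Class | Upper rate $\rho_n^+$ | Lower rate $\rho_n^-$ |
|---|---|---|---|
| (a) | $\mathcal P_m$ | $C\tau_p\,n^{-1/2}$ | $c\,n^{-1/2}$ |
| (b) | $\mathcal P(h_\gamma)$, $\bar\alpha<\gamma\le\infty$ | $n^{-1/2}\exp(CL^{\vartheta})$ | $n^{-1/2}\exp(cL^{\vartheta})$ |
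| (c) | $\mathcal P(h_\gamma)$, $\gamma=\bar\alpha$ | $n^{-c}$ | $n^{-1/2+c}$ |
| (d) | $\mathcal P(h_\gamma)$, $0<\gamma<\bar\alpha$ | $\exp(-cL^{1/\vartheta})$ | $\exp(-CL^{1/\vartheta})$ |
| (e) | $\mathcal P(h^{\rm pol}_\beta)$ | $CL^{-\beta(1+1/\bar\alpha)}$ | $cL^{-\beta(1+1/\bar\alpha)}$ |

*Table 1: Rates for the index of stability. We have $\vartheta<1$ in (b) and $\vartheta>1$ in (d).*

**Theorem 2.** *For each class $\mathcal P$ in Table 1, all sufficiently large $n$ and all $p\in[1/n,1/2]$,*

$$\inf_{P\in\mathcal P}P^n\big(\alpha(P)\le\hat\alpha_{n,p}\le\alpha(P)+\rho_n^+\big)\ge1-p .$$

**Theorem 3.** *For each class $\mathcal P$ in Table 1 and all sufficiently large $n$, we have $e_n(\mathcal P)\ge\rho_n^-$.*

The bounds agree up to constant factors in (a) and (e), and up to the constant in the exponent in (b)–(d). The lower bounds already hold for symmetric laws with exponential moments. The dimension enters only through the constants.

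Since the estimator does not depend on the class, Theorem 2 can be applied with $\bar\alpha$ equal to the true index. By (a), nothing is lost in rate if the data are in fact TSS or CTS. No separation of the $m$ support points is needed. For $d=1$ and $\beta<\min(1,\underline\alpha)$, the symmetric laws in (e) satisfy the condition of Belomestny (2010) with $\varkappa=\beta$. So even for these rough tempering functions, complete monotonicity improves his rate by the factor $(\log n)^{-\beta}$.

We next treat arbitrary envelopes.

**Theorem 4.** *Let $h$ be an envelope, let $e_n=e_n(\mathcal P(h))$, and put*

$$\ell(h)=\liminf_{\lambda\to\infty}\lambda^{-\bar\alpha}\log\frac1{h(\lambda)}\in[0,\infty].$$

*(a) We always have $e_n\to0$ and $\sqrt n\,e_n\to\infty$.*

*(b) We have $e_n=O(n^{-c})$ for some $c>0$ if and only if $\ell(h)>0$.*

*(c) We have $e_n=n^{-1/2+o(1)}$ if and only if $\ell(h)=\infty$.*

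*The upper bounds are attained by $\hat\alpha_{n,p}$ in the sense of Theorem 2. In particular, $\hat\alpha_{n,1/n}$ is consistent at every proper law.*

For example, on the analytic classes $\mathcal P(h_1)$ a nearly parametric rate is possible if and only if $\bar\alpha<1$.

The positivity argument behind Theorem 2(a) also settles identification for cumulant matching.

**Theorem 5.** *For the CTS distribution, the map $\theta\mapsto(\kappa_1,\dots,\kappa_6)$ is injective on $(0,2)\times(0,\infty)^4\times\mathbb R$. Hence the GMC estimator is consistent on every compact parameter set containing the true value, provided that its weighting matrix converges in probability to a positive definite matrix.*

## 5 Applications

We return to the question of whether returns have finite variation. If the tempering function is unrestricted, data can confirm only one of the two answers.

**Corollary 1.** *Consider proper laws on $\mathbb R$.*

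*(a) The test that rejects $H_0:\alpha\ge1$ if $\hat\alpha_{n,p}<1$ has level $p$ for every $n$. Its power tends to one at every law with $\alpha<1$.*

*(b) Fix $n$ and $\alpha_0\in(0,2)$. If a test rejects with probability at most $p$ at every law of index $\alpha_0$, then it does so at every law of larger index. In particular, no test of $H_0:\alpha<1$ has power above its level.*

Thus evidence for infinite variation at a fixed sampling interval always rests on a restriction of the tempering function. An envelope is a sufficient restriction. By Theorem 2, $[\hat\alpha_{n,p}-\rho_n^+,\hat\alpha_{n,p}]$ is a uniformly valid confidence interval on each class in Table 1 for large $n$.

## 6 Conclusions and Future Work

The index of stability can be estimated without choosing a tempering function. The cost depends on how the tail of the rate measure compares with $\exp(-\lambda^{\alpha})$, and one estimator adapts to all regimes.

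We have not determined the constants in the exponents in (b)–(d). We have also not studied the numerical computation of $D_n$ or the size of the error in small samples. Laws with a Gaussian part are outside our model. So are tempering functions that are not completely monotone, such as that of the normal tempered stable law.

## A Appendix: Proofs

In asymptotic statements, $n$ is assumed to be sufficiently large. We write $A\asymp B$ if $cB\le A\le CB$.

### A.1 Upper bounds

*Proof of Theorem 1.* Let $Z=\|\hat\varphi_n-\varphi_P\|_{L^2(\pi)}$. Then $\mathbb EZ^2\le1/n$, and changing one observation changes $Z$ by at most $2/n$. The bounded differences inequality gives $P^n(Z>n^{-1/2}+z)\le e^{-nz^2/2}$. Hence the event $\Omega_n=\{Z\le\tau_pn^{-1/2}\}$ has probability at least $1-p$. Since $D_n(\alpha)\le Z$, we have $\hat\alpha_{n,p}\ge\alpha$ on $\Omega_n$. ∎

For $R\ge1$ and $\lambda\ge0$, put

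$$x_R(\lambda)=\frac R{\lambda+\sqrt{\lambda^2+R^2}},\qquad w_R=x_R^{2-\alpha}(1+x_R^2)^{2N},\qquad N=d+2.$$

Then

$$\frac R{R+2\lambda}\le x_R(\lambda)\le\min\Big\{\frac R{R+\lambda},\frac R{2\lambda}\Big\},\qquad 1-x_R(\lambda)^2=\frac{2\lambda x_R(\lambda)}R. \tag{2}$$

A *test function* is a function $G$ with real Taylor coefficients that is holomorphic near the closed unit disc. Its norm is $\|G\|=\max_{0\le i\le N}\max_{|u|\le1}|G^{(i)}(u)|$. For $P\in TS_\alpha$ we write

$$\Psi_P(t)=-\log|\varphi_P(t)|=\int(1-\cos(t\cdot y))\,\Pi(dy).$$

The first lemma shows that the frequencies up to $R$ determine weighted moments of $x_R^2$ in a stable way.

**Lemma 1.** *Let $\alpha\in[\underline\alpha,\bar\alpha]$, and let $P,\tilde P\in TS_\alpha$ have rate measures $Q,\tilde Q$. For $R\ge1$ and every test function $G$,*

$$\Big|\int G(x_R^2)\,w_R\,d(Q-\tilde Q)\Big|\le C\|G\|\,\|\Psi_P-\Psi_{\tilde P}\|_{L^2(|t|\le R)} .$$

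*Proof.* By (2), $w_R$ is integrable for $Q$ and $\tilde Q$. The Taylor polynomials of $G$ converge in $\|\cdot\|$, so we may assume that $G$ is a polynomial. Write $x=x_1$ and

$$\Phi(\lambda)=G(x^2)\,w_1=\sum_{j\ge1}c_jx^{2j-\alpha},$$

which is a finite sum. We use two facts about Bessel functions of order $\nu>0$ (Watson 1944, Sections 13.2 and 3.31):

$$\int_0^\infty e^{-\lambda r}J_\nu(r)\frac{dr}r=\frac{x(\lambda)^\nu}\nu,\qquad |J_\nu(\zeta)|\le\frac{|\zeta/2|^\nu e^{|\operatorname{Im}\zeta|}}{\Gamma(\nu+1)}.$$

The first holds for $\operatorname{Re}\lambda>0$ and for $\lambda=0$. It shows that $\Phi$ is the Laplace transform of $f(r)=\sum_jc_j(2j-\alpha)J_{2j-\alpha}(r)/r$. Put

$$K(r)=r^{1+\alpha}f(r)=\sum_{j\ge1}c_j(2j-\alpha)\,r^{2j}\,\frac{J_{2j-\alpha}(r)}{r^{2j-\alpha}} .$$

This is an even entire function with $K(0)=0$. Moreover, $|K(\zeta)|$ is at most a polynomial in $|\zeta|$ times $e^{|\operatorname{Im}\zeta|}$.

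We next bound the norm of $K(|\cdot|)$ in $L^2(\mathbb R^d)$. For $\operatorname{Re}\lambda>0$ we have $|x|<1$ and $\lambda=(x^{-1}-x)/2$. Thus $|x|\le\min(1,1/|\lambda|)$ and $dx/d\lambda=-2x^2/(1+x^2)$. By induction,

$$\Phi^{(l)}(\lambda)=x^{2-\alpha+l}(1+x^2)^{2N-2l}\sum_{i\le l}p_{l,i}(x^2)\,G^{(i)}(x^2),$$

where the polynomials $p_{l,i}$ depend only on $\alpha$ and $N$ and have coefficients bounded in $\alpha$. So $|\Phi^{(l)}(\lambda)|\le C\|G\|\min(1,1/|\lambda|)$ for $1\le l\le N$. Apply Plancherel's theorem on vertical lines and let $\operatorname{Re}\lambda\downarrow0$. This gives $\int_0^\infty r^{2l}f^2\,dr\le C\|G\|^2$ for these $l$. Since $2\le d+1+2\alpha\le2N$,

$$\int_{\mathbb R^d}K(|y|)^2dy=C\int_0^\infty r^{d+1+2\alpha}f(r)^2dr\le C\|G\|^2 .$$

Because $K$ is even, $K(|y|)$ extends to the entire function $z\mapsto K(\zeta)$ on $\mathbb C^d$, where $\zeta^2=\sum z_i^2$. Here $|\zeta|\le|z|$ and $2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2|\operatorname{Im}z|^2$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of $K(|\cdot|)$ is supported in the unit ball. Using $K(0)=0$, we obtain

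$$K(|y|)=\int_{|t|\le1}(1-\cos(t\cdot y))\,g(t)\,dt\qquad\text{with }\|g\|_{L^2}\le C\|G\| .$$

In particular, $K(r)=O(1\wedge r^2)$. We may therefore compute $\int K(R|y|)\,\Pi(dy)$ in two ways by Fubini's theorem, which yields

$$R^\alpha\int\Phi(\lambda/R)\,Q(d\lambda)=\int_{|t|\le1}\Psi_P(Rt)\,g(t)\,dt .$$

Subtract the same identity for $\tilde P$, and use the Cauchy–Schwarz inequality and $R\ge1$. ∎

In the next lemma, nothing is assumed about the tempering function of $\tilde P$. This is why the estimator adapts.

**Lemma 2.** *For every envelope $h$ there are constants $C_1,\eta_0>0$ and $R_0\ge1$ with the following property. Let $P\in\mathcal P(h)$ have index $\alpha$ and rate measure $Q$. Let $\tilde P\in TS_{\alpha+\varepsilon}$ with $\varepsilon>0$ and $\|\varphi_P-\varphi_{\tilde P}\|_{L^2(\pi)}\le\Delta$. Let $R_0\le R\le\Lambda$, and suppose that $\eta:=\Delta\exp(C_1R^{\bar\alpha})\le\eta_0$. Then every test function $G$ that is nonnegative on $[0,1]$ satisfies*

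$$\varepsilon\min_{0\le u\le R^2/(4\Lambda^2)}G(u)\le C\Big(\frac\Lambda R\Big)^{2-\alpha}\Big(\int x_R^{2-\alpha}G(x_R^2)\,dQ+\eta\|G\|\Big). \tag{3}$$

*Proof.* *Step 1: the exponents are close.* We have

$$\Psi_P(t)\le M\int_0^\infty\min(2,r^2|t|^2)\,r^{-1-\alpha}dr\le C|t|^\alpha.$$

So $|\varphi_P|$ and $\pi$ are at least $\exp(-CR^{\bar\alpha})$ on $\{|t|\le2R\}$. By Chebyshev's inequality, the set $B=\{|t|\le2R:|\varphi_{\tilde P}(t)|<|\varphi_P(t)|/2\}$ has volume at most $\Delta^2\exp(CR^{\bar\alpha})$. For large $C_1$ and small $\eta_0$, this is less than half the volume of the unit ball.

Hence every $t$ with $|t|\le R$ is a sum $t_1+t_2$ with $|t_i|\le2R$ and $t_i\notin B$. Since $1-\cos(y_1+y_2)\le2(1-\cos y_1)+2(1-\cos y_2)$, we get $\Psi_{\tilde P}(t)\le2\Psi_{\tilde P}(t_1)+2\Psi_{\tilde P}(t_2)\le CR^{\bar\alpha}$. Therefore $|\Psi_P-\Psi_{\tilde P}|\le\exp(CR^{\bar\alpha})|\varphi_P-\varphi_{\tilde P}|$ on $\{|t|\le R\}$. For large $C_1$, this gives

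$$\|\Psi_P-\Psi_{\tilde P}\|_{L^2(|t|\le R)}\le\eta. \tag{4}$$

*Step 2: a larger index forces mass at large rates.* By (1), $\tilde P$ lies in $TS_\alpha$ with a rate measure of the form $\tilde Q=Q^\circ*F_\varepsilon$. We claim that

$$\int_{[\Lambda,\infty)}w_R\,d\tilde Q\ge c\,\varepsilon\Big(\frac R\Lambda\Big)^{2-\alpha}\int w_R\,d\tilde Q. \tag{5}$$

By (2), we may replace $w_R$ by $(R+\lambda)^{\alpha-2}$ on both sides. By Tonelli's theorem, we may assume that $Q^\circ$ is a point mass at some $z\ge0$.

Under the probability density proportional to $(R+\lambda)^{\alpha-2}(\lambda-z)^{\varepsilon-1}$ on $(z,\infty)$, the variable $V=(R+z)/(R+\lambda)$ has the $\mathrm{Beta}(2-\alpha-\varepsilon,\varepsilon)$ law. Put $y=R/(2\Lambda)\le1/2$. Then $V\le y$ implies $\lambda\ge\Lambda$. Since $(1-v)^{\varepsilon-1}\ge1/2$ for $v\le1/2$,

$$\mathbb P(V\le y)\ge\frac{\varepsilon\,\Gamma(2-\alpha)}{2\,\Gamma(3-\alpha-\varepsilon)\,\Gamma(1+\varepsilon)}\,y^{2-\alpha-\varepsilon}\ge c\,\varepsilon\, y^{2-\alpha}.$$

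This proves (5).

*Step 3: conclusion.* Choose $R_0$ with $Mh(R_0)\le1/(2M)$. Then $Q([0,R])\ge1/(2M)$, so $\int w_R\,dQ\ge c$. Lemma 1 with $G=1$ and (4) give $\int w_R\,d\tilde Q\ge c$ if $\eta_0$ is small.

For $\lambda\ge\Lambda$ we have $x_R^2\le R^2/(4\Lambda^2)$. By (5) and $G\ge0$, the left side of (3) is therefore at most $C(\Lambda/R)^{2-\alpha}\int G(x_R^2)\,w_R\,d\tilde Q$. A second application of Lemma 1 and (4) gives (3). ∎

*Proof of Theorem 2.* We work on the event $\Omega_n$, where $\hat\alpha_{n,p}\ge\alpha$. If $0<\varepsilon<\hat\alpha_{n,p}-\alpha$, then $D_n(\alpha+\varepsilon)\le\tau_pn^{-1/2}$. So there is $\tilde P\in TS_{\alpha+\varepsilon}$ as in Lemma 2, with

$$\Delta=3\tau_pn^{-1/2}\le C\sqrt{L/n}.$$

It remains to bound $\varepsilon$ by choosing $R$, $\Lambda$ and $G$ in (3).

(a) Take $R=R_0$ and $G(u)=\prod_j(u-x_R(\lambda_j)^2)^2$, where the $\lambda_j\in[0,s]$ are the support points of $Q$. The integral in (3) vanishes and $\|G\|\le C$. Fix $\Lambda\ge R$ with $R^2/(4\Lambda^2)\le x_R(s)^2/2$. The minimum in (3) is then at least $(x_R(s)^2/2)^{2m}$. Hence $\varepsilon\le C\Delta$.

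(b) We prove a more general bound. Let $h$ be any envelope, and let $b=b_n\ge1$ satisfy $h(b)\le1/n$ and $b=o(L^{1/\bar\alpha})$. Then

$$\varepsilon\le n^{-1/2}\exp\big(C(Lb)^{\bar\alpha/(1+\bar\alpha)}\big). \tag{6}$$

Take $\Lambda=R=(Lb)^{1/(1+\bar\alpha)}$. Then $b/R\to0$ and $R^{\bar\alpha}=Lb/R=o(L)$, so $\eta\to0$. Let

$$G(u)=\Big(\frac{\varrho(1-u)}{1-\varrho^2u}\Big)^k,\qquad \varrho=\sqrt{1-6b/R},\qquad k=\lceil L\rceil .$$

This is a power of a Blaschke factor in the variable $\varrho u$. Hence $|G|\le1$ on $\{|u|\le1/\varrho\}$, and Cauchy's estimates give $\|G\|\le C(R/b)^N$.

For $\lambda\le b$, (2) gives $1-x_R^2\le2b/R$, and thus $G(x_R^2)\le3^{-k}\le1/n$. Since $h(b)\le1/n$, the integral in (3) is at most $2M/n$. On $[0,1/4]$ we have

$$G\ge\Big(\frac{\varrho}{1+2b/R}\Big)^k\ge\exp(-CLb/R).$$

Now (3) yields (6), because powers of $L$ are absorbed by the exponential. For $h_\gamma$, take $b=(1+s)L^{1/\gamma}$.

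In the remaining cases we define $R$ by $C_1R^{\bar\alpha}=L/8$, so that $\eta\le n^{-1/4}$. We use the Chebyshev polynomials $T_k$ and $U_k$. By their recursion, both are bounded by $(2|z|+1)^k$ at $z\in\mathbb C$.

(c), (d) Let $k=\lfloor L/20\rfloor$ and $b=C_2(LR)^{1/(1+\gamma)}$. Since $\gamma\le\bar\alpha$, we can choose $C_2$ so large that $b\ge2R$ and $(b/(4s))^\gamma\ge3kR/b$. Take

$$\Lambda=b,\qquad v=(R/b)^2,\qquad G(u)=T_k(1+v-u)^2 .$$

Then $|G|\le81^k\le n^{1/4}$ on $\{|u|\le2\}$, so $\eta\|G\|\le C$. On $[v,1]$ we have $G\le1$. From $T_k(\cosh y)=\cosh ky$, we get $G\le e^{3kR/b}$ on $[0,v]$ and $G\ge e^{2kR/b}/4$ on $[0,v/4]$.

By (2), $x_R(\lambda)^2<v$ implies $\lambda>b/4$. The integral in (3) is therefore at most $M+Mh_\gamma(b/4)e^{3kR/b}\le2M$. Hence $\varepsilon\le C(b/R)^2e^{-2kR/b}$. The claims follow from $kR/b\asymp L^{1/\vartheta}$.

(e) Fix an integer $l$ with $2l>\beta(1+1/\bar\alpha)$. Let $k=\lfloor L/(20(l+1))\rfloor$ and $\Lambda=kR$. Define

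$$G(u)=\Big(\frac{U_{k-1}(\sqrt{1-u})}k\Big)^{2l+2},\qquad\text{that is,}\qquad G(\sin^2y)=\Big(\frac{\sin ky}{k\sin y}\Big)^{2l+2}.$$

This is a polynomial with $\|G\|\le C\,5^{L/10}\le Cn^{1/6}$. It is at least $(2/\pi)^{2l+2}$ on $[0,1/(4k^2)]$. For $x\in(0,1]$ it satisfies $(kx)^{2-\alpha}G(x^2)\le\min\{1,(kx)^{-2l}\}$. By (2), $1/(kx_R)\le1/k+2\lambda/\Lambda$. So (3) and integration by parts give

$$\varepsilon\le C\Big(k^{-2l}+\Lambda^{-2l}\int_0^\Lambda\lambda^{2l-1}h(\lambda)\,d\lambda+k^2n^{-1/12}\Big). \tag{7}$$

This holds for every envelope $h$. For $h=h^{\rm pol}_\beta$, the right side is at most $C\Lambda^{-\beta}$, and $\Lambda\asymp L^{1+1/\bar\alpha}$. ∎

### A.2 Lower bounds

Fix $a>0$ with $h(16a)>1/M$. We compare the indices $\alpha_1=\bar\alpha$ and $\alpha_0=\alpha=\bar\alpha-\varepsilon$, where $0<\varepsilon\le1/L$. The rate measures $Q_0,Q_1$ will satisfy

$$\operatorname{supp}Q_i\subset[a,\infty),\qquad |Q_i|\le M,\qquad Q_i([a,5a/4])\ge1/2. \tag{8}$$

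Let $q_i$ be the Laplace transform of $Q_i$, and put

$$\Psi_i(t)=\int_0^\infty(1-\cos tr)\,r^{-1-\alpha_i}q_i(r)\,dr .$$

Let $P_i$ be the law on $\mathbb R^d$ with independent coordinates that have characteristic function $e^{-\Psi_i/d}$. It is proper, with index $\alpha_i$ and rate measure $Q_i$.

From now on, $t$ ranges over the complex strip $|\operatorname{Im}t|\le3a/4$, on which $\Psi_i$ is holomorphic. Put $\tilde Q=Q_1*F_\varepsilon$. By (1),

$$\Psi_0''(t)-\Psi_1''(t)=\Gamma(2-\alpha)\int\lambda^{\alpha-2}H_t(\lambda)\,(Q_0-\tilde Q)(d\lambda), \tag{9}$$

where

$$H_t(\lambda)=\tfrac12\big[(1+it/\lambda)^{\alpha-2}+(1-it/\lambda)^{\alpha-2}\big].$$

Let $S(T)$ be the supremum of the modulus of (9) over the points of the strip with $|t|\le T$.

**Lemma 3.** *There are constants $c_0,c_1>0$ such that the following holds. If (8) is satisfied, $P_0,P_1\in\mathcal P$, and*

$$I:=\int_0^\infty\min\{1,(1+T)^4S(T+a)^2\}\,e^{-c_1T^\alpha}dT\le\frac{c_0}n,$$

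*then $e_n(\mathcal P)\ge\varepsilon/2$.*

*Proof.* Let $f_i$ be the density of one coordinate, and put $y=3a/4$. By (8), $\frac12e^{-5ar/4}\le q_i(r)\le Me^{-ar}$. So for $T\ge0$,

$$\operatorname{Re}\Psi_i(T+iy)\ge\int_0^1\frac{1-\cos Tr}{r^{1+\alpha_i}}\,q_i\,dr-\int_0^\infty\frac{\cosh yr-1}{r^{1+\alpha_i}}\,q_i\,dr\ge cT^\alpha-C .$$

Next we show that $f_1(z)\ge ce^{-2y|z|}$ for all $z\in\mathbb R$. The jumps of size larger than one have bounded total intensity, and their Lévy density is at least $ce^{-2y|z|}\mathbf 1_{\{|z|>1\}}$. The convolution square of this function is at least $ce^{-2y|z|}$ on all of $\mathbb R$. Restrict to the event that exactly two such jumps occur, and convolve with the contribution of the small jumps. The latter is centered and has bounded variance, so the bound follows.

Since $\Psi_i(0)=\Psi_i'(0)=0$, we have $|\Psi_0(t)-\Psi_1(t)|\le|t|^2S(|t|)$. We also use $|e^{-A}-e^{-B}|\le\max(|e^{-A}|,|e^{-B}|)\min(2,|A-B|)$. By symmetry and Plancherel's theorem,

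$$\chi^2:=\int\frac{(f_0-f_1)^2}{f_1}\le C\int(f_0-f_1)^2e^{-2yz}\,dz\le C\int_0^\infty\big|e^{-\Psi_0/d}-e^{-\Psi_1/d}\big|^2(T+iy)\,dT\le CI .$$

The total variation distance between $P_0^n$ and $P_1^n$ is at most $\frac12((1+\chi^2)^{nd}-1)^{1/2}$. This is less than $1/2$ for small $c_0$. An estimator that has error less than $\varepsilon/2$ with probability $3/4$ under both laws would force the distance to be at least $1/2$. ∎

To construct $Q_0$, we remove the tail of $\tilde Q$ and imitate its effect by a small change at lower rates. Let $16a\le b\le L^C$ with $h(b)>0$, and put

$$\omega=\frac{h(b)}{bL},\qquad Q_1=\delta_a+\omega\,\mathrm{Leb}|_{[a,b]},\qquad \nu(d\lambda)=\mathbf 1_{\{\lambda>b\}}\lambda^{\alpha-2}\tilde Q(d\lambda).$$

For a bounded real function $g$ supported in $[2a,b]$, let

$$Q_0(d\lambda)=\mathbf 1_{\{\lambda\le b\}}\tilde Q(d\lambda)+\lambda^{2-\alpha}g(\lambda)\,d\lambda .$$

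The integral in (9) then equals $\int H_t\,g\,d\lambda-\int H_t\,d\nu$.

**Lemma 4.** *We have $|\nu|\le C\varepsilon$. Moreover, (8) holds and $P_0,P_1\in\mathcal P(h)$, provided that*

$$\varepsilon\le h(b)/L\qquad\text{and}\qquad(1+b^2)\|g\|_\infty\le\omega/2. \tag{10}$$

*Proof.* For $z\in[a,b)$, splitting the integral at $\lambda-z=1$ gives

$$\int_b^\infty\lambda^{\alpha-2}(\lambda-z)^{\varepsilon-1}d\lambda\le C\Big(1+\log^+\frac1{b-z}\Big).$$

Integrate against $Q_1(dz)$ and use $1/\Gamma(\varepsilon)\le2\varepsilon$ to obtain the first claim.

On $[2a,b]$, the density of $\tilde Q$ is at least $\omega a^\varepsilon/\Gamma(1+\varepsilon)\ge\omega/2$. So $Q_0\ge0$ by (10). Further, $F_\varepsilon([0,z])=z^\varepsilon/\Gamma(1+\varepsilon)\to1$ uniformly in $z\in[a/4,b]$, and $F_\varepsilon((a,b])\le C\varepsilon\log L=o(h(b))$. Also $\omega b=o(h(b))$.

Hence both $Q_i$ are carried by $[a,b]$ and satisfy

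$$|Q_i|\to1,\qquad Q_i([a,5a/4])\to1,\qquad Q_i((2a,b])=o(h(b)).$$

Since $Mh(2a)>1$, the remaining claims follow. ∎

*Proof of Theorem 3.* (a) Take $Q_0=Q_1=\delta_a$. Then

$$\Psi_i''(t)=\tfrac12\Gamma(2-\alpha_i)\big[(a+it)^{\alpha_i-2}+(a-it)^{\alpha_i-2}\big].$$

Since $|a\pm it|\ge a/4$, this is Lipschitz in $\alpha_i$, uniformly on the strip. So $I\le C\varepsilon^2$, and Lemma 3 applies with $\varepsilon=cn^{-1/2}$.

(b), (c) We prove a more general bound. For any envelope $h$, if $16a\le b\le CL^{1/\bar\alpha}$ and $h(b)\ge n^{-1/20}$, then

$$e_n(\mathcal P(h))\ge n^{-1/2}\exp\big(c(Lb)^{\bar\alpha/(1+\bar\alpha)}\big). \tag{11}$$

The claims follow with $b=s(L/20)^{1/\gamma}$ for $\gamma<\infty$, and with $b=16a$ for $\gamma=\infty$. Put

$$k=\lfloor L/20\rfloor,\qquad Y=kb/16,\qquad R=\max\{b,(Lb)^{1/(1+\bar\alpha)}\}.$$

Then $Y/R\asymp R^{\bar\alpha}\asymp(Lb)^{\bar\alpha/(1+\bar\alpha)}\le CL$.

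*Step 1: an extrapolation formula.* For $v\in[0,1]$ and $j=1,\dots,k$, take the nodes $\lambda_j=b/2+(j-1+v)b/(4k)$. They lie in $[b/2,3b/4]$. Define

$$E(\zeta)=\cosh\Big(Y\sqrt{\zeta^{-2}+R^{-2}}\Big)\prod_{j=1}^k\frac\zeta{\zeta-\lambda_j}.$$

Since $\cosh$ is even, $E$ is meromorphic on $\mathbb C\setminus\{0\}$ and bounded at infinity. The function $H_t(\zeta)$ is holomorphic off the segment $[-it,it]$ and bounded at infinity.

Let $\mathcal C$ be the boundary of the rectangle $|\operatorname{Re}\zeta|\le b/8$, $|\operatorname{Im}\zeta|\le|t|+b/8$. It encloses the segment at distance at least $b/16$. For $\lambda>b$, the residue theorem in the exterior of $\mathcal C$ gives

$$H_t(\lambda)-\sum_jA_j(\lambda,v)H_t(\lambda_j)=-\frac1{2\pi iE(\lambda)}\oint_{\mathcal C}\frac{\lambda\,H_t(\zeta)E(\zeta)}{\zeta(\zeta-\lambda)}\,d\zeta, \tag{12}$$

where

$$A_j(\lambda,v)=\frac{\lambda\operatorname{Res}(E,\lambda_j)}{\lambda_j(\lambda-\lambda_j)E(\lambda)} .$$

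These coefficients are real and do not depend on $t$. Note that $E(\lambda)\ge\cosh(Y/R)\ge1$ for $\lambda>b$.

*Step 2: the coefficients.* At a node, the $\cosh$ factor is at most $e^{3Y/b}=e^{3k/16}$. Also

$$\prod_{i\ne j}|\lambda_j-\lambda_i|=\Big(\frac b{4k}\Big)^{k-1}(j-1)!\,(k-j)!\ge\Big(\frac b{8k}\Big)^{k-1}(k-1)!.$$

With $\lambda_j\le3b/4$ and $\lambda/(\lambda-\lambda_j)\le4$, we obtain

$$|A_j|\le4\,e^{3k/16}(6e)^k\le4\cdot20^k\le4n^{0.15}. \tag{13}$$

*Step 3: the remainder.* On $\mathcal C$ we have $|\zeta|\ge b/8$ and

$$|\zeta-\lambda_j|^2=|\zeta|^2+\lambda_j(\lambda_j-2\operatorname{Re}\zeta)\ge|\zeta|^2+b^2/8.$$

Since $\log(1+z)\ge z/4$ on $[0,8]$, the product in $E$ has modulus at most $\exp(-kb^2/(64|\zeta|^2))$.

For the $\cosh$ factor, write $1/\zeta=y_1+iy_2$ and $\sqrt{\zeta^{-2}+R^{-2}}=z_1+iz_2$. Its modulus is at most $e^{Y|z_1|}$. From $2z_1^2=|\zeta^{-2}+R^{-2}|+\operatorname{Re}(\zeta^{-2}+R^{-2})$, we get

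$$z_1^2\le y_1^2+R^{-2}.$$

If $|\zeta|\le R/2$, then also $|z_1|\le2|y_1|$. This is clear if $|y_1|\ge1/R$. Otherwise $y_2^2\ge3R^{-2}$, so $z_2^2=z_1^2-y_1^2+y_2^2-R^{-2}\ge y_2^2/3$, and the claim follows from $z_1z_2=y_1y_2$.

On $\mathcal C$ we have $|y_1|\le b/(8|\zeta|^2)$, that is, $2Y|y_1|\le kb^2/(64|\zeta|^2)$. Therefore $|E|\le e^{Y/R}$ on $\mathcal C$. If $|t|\le R/4$, then $\mathcal C\subset\{|\zeta|\le R/2\}$, and so $|E|\le1$ on $\mathcal C$.

The other factors in (12) satisfy

$$|H_t(\zeta)|\le(16|\zeta|/b)^2\le C(1+|t|)^2,\qquad \Big|\frac\lambda{\zeta-\lambda}\Big|\le2,\qquad \oint_{\mathcal C}\frac{|d\zeta|}{|\zeta|}\le C(1+|t|).$$

Hence the modulus of (12) is at most

$$C(1+|t|)^3\big(e^{-Y/R}+\mathbf 1_{\{|t|>R/4\}}\big). \tag{14}$$

*Step 4: the two laws.* As $j$ and $v\in[0,1)$ vary, the nodes $\lambda_j(v)$ cover $[b/2,3b/4)$ exactly once. Define $g$ on this interval by

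$$g(\lambda_j(v))=\frac{4k}b\int A_j(\lambda,v)\,\nu(d\lambda),$$

and put $g=0$ elsewhere. Suppose that $\varepsilon\le n^{-1/3}$. By (13) and Lemma 4, $\|g\|_\infty\le CLn^{0.15-1/3}$, whereas $\omega\ge n^{-1/20}L^{-C}$. So (10) holds.

Integrate (12) against $\nu(d\lambda)\,dv$. This shows that the modulus of (9) is at most $C\varepsilon$ times (14). Since $R\to\infty$ and $R^\varepsilon\to1$,

$$I\le C\varepsilon^2\Big(e^{-2Y/R}+\int_{R/4-a}^\infty(1+T)^{10}e^{-c_1T^\alpha}dT\Big)\le C\varepsilon^2\exp(-c_2R^{\bar\alpha}).$$

Take $\varepsilon=n^{-1/2}\exp(c_3R^{\bar\alpha})$, where $c_3<c_2/2$ is so small that $\varepsilon\le n^{-1/3}$. Then $I=o(1/n)$, and Lemma 3 gives (11).

*Preparation for (d) and (e).* Now let $k=\lceil L\rceil$ and $R=(C_3L)^{1/\bar\alpha}$. Choose $C_3$ so large that the range $T>R-a$ contributes at most $n^{-2}$ to $I$. Then $I=o(1/n)$ as soon as

$$S(R)\le C\,10^{-k}. \tag{15}$$

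For $\lambda\ge4R$, put $v(\lambda)=(4R/\lambda)^2\in(0,1]$. For $|t|\le R$,

$$H_t(\lambda)=\sum_{j\ge0}\binom{\alpha-2}{2j}\Big(\frac{it}{4R}\Big)^{2j}v(\lambda)^j,$$

and the $j$-th coefficient has modulus at most $(2j+1)16^{-j}$. So $H_t$ is within $C10^{-k}$ of a polynomial of degree $k$ in $v$, uniformly on $[4R,\infty)$.

Consequently, (15) holds if the signed measure $\lambda^{\alpha-2}(Q_0-\tilde Q)(d\lambda)$ has three properties: it is carried by $[4R,\infty)$, its total variation is at most $C$, and it annihilates $1,v,\dots,v^k$.

(d) We again prove a more general bound. For any envelope $h$, if $8R\le b\le L^C$ and $h(b)>0$, then

$$e_n(\mathcal P(h))\ge h(b)\,L^{-C}\exp\big(-CL^{1+1/\bar\alpha}/b\big). \tag{16}$$

The claim follows with $b=L^{(1+1/\bar\alpha)/(1+\gamma)}$, for which $b/R\to\infty$ because $\gamma<\bar\alpha$.

Use the construction of Lemma 4, and let $v_b=v(b)\le1/4$. Let $f$ be a real polynomial of degree at most $k$. The extremal property of Chebyshev polynomials and Nikolskii's inequality give

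$$\max_{[0,v_b]}|f|\le T_k\Big(\frac{1+v_b}{1-v_b}\Big)\max_{[v_b,1]}|f|\le e^{10kR/b}\,Ck^2\int_{v_b}^1|f(v)|\,dv .$$

Since $|v'(\lambda)|\le1$ on $[4R,b]$ and $|\nu|\le C\varepsilon$,

$$\Big|\int f(v(\lambda))\,\nu(d\lambda)\Big|\le C\varepsilon k^2e^{10kR/b}\int_{4R}^b|f(v(\lambda))|\,d\lambda .$$

By the Hahn–Banach theorem, there is a real function $g$ on $[4R,b]$ with $\|g\|_\infty\le C\varepsilon k^2e^{10kR/b}$ such that $\int f(v)\,g\,d\lambda=\int f(v)\,d\nu$ for all such $f$.

Take $\varepsilon=h(b)L^{-C_4}e^{-10kR/b}$ with $C_4$ large. Then (10) holds, and so do the three properties above. Lemmas 3 and 4 give (16).

(e) Take $Q_1=\delta_a$ and $\varepsilon=c_4(kR)^{-\beta}$. If $\beta$ is small, $\varepsilon$ may exceed $1/L$. This is harmless here, because we do not use Lemma 4, and Lemma 3 and the preparation above need only $\varepsilon\log L\to0$.

Let $\mu$ be the image of $\mathbf 1_{\{\lambda>4R\}}\lambda^{\alpha-2}\tilde Q(d\lambda)$ under $v$. Since $\tilde Q$ has density $(\lambda-a)^{\varepsilon-1}/\Gamma(\varepsilon)$,

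$$\mu(dv)\asymp\varepsilon R^{\bar\alpha-2}v^{-\bar\alpha/2}dv\qquad\text{on }(0,1). \tag{17}$$

Let $v_j\in(0,1)$ and $W_j>0$ be the nodes and weights of the $k$-point Gauss rule for $\mu$. Put $\lambda_j=4R/\sqrt{v_j}$ and

$$Q_0=\tilde Q|_{[a,4R]}+\sum_jW_j\lambda_j^{2-\alpha}\delta_{\lambda_j}.$$

The rule is exact up to degree $2k-1$, so (15) holds. It remains to check the tail of $Q_0$.

The smallest Gauss node is the minimum of $\int vf^2d\mu/\int f^2d\mu$ over nonzero polynomials $f$ of degree less than $k$. By (17), it is at least a constant times the smallest node for the Jacobi weight $v^{-\bar\alpha/2}$. The latter is of order $k^{-2}$ (Szegő 1975, Theorem 8.1.2). Thus $v_j\ge ck^{-2}$ for all $j$.

Let $r=(2-\alpha+\beta)/2$. By Markov's remainder formula, a $k$-point Gauss rule underestimates the integral of any function with positive $2k$-th derivative. The function $(v+k^{-2})^{-r}$ is of this kind. Hence

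$$\sum_jW_j\lambda_j^{2-\alpha+\beta}\le CR^{2r}\sum_j\frac{W_j}{(v_j+k^{-2})^r}\le CR^{2r}\int\frac{\mu(dv)}{(v+k^{-2})^r}\le C\varepsilon(kR)^{\beta+\varepsilon}.$$

Also $\int_{2a}^{4R}\lambda^\beta\,d\tilde Q\le C\varepsilon R^{\beta+\varepsilon}$, and $(kR)^\varepsilon\to1$. Therefore $\int_{(2a,\infty)}\lambda^\beta\,dQ_0\le Cc_4$, while $Q_0([a,5a/4])$ and $Q_0([a,2a])$ tend to one.

For small $c_4$, Markov's inequality and $Mh(2a)>1$ show that (8) holds and that $P_0,P_1\in\mathcal P(h^{\rm pol}_\beta)$. Lemma 3 completes the proof. ∎

### A.3 Remaining proofs

*Proof of Theorem 4.* (a) With $l=1$, the right side of (7) tends to zero, because $h(\infty)=0$. The bound (11) with $b=16a$ gives $\sqrt n\,e_n\to\infty$. Consistency follows because every proper law lies in some class $\mathcal P(h)$.

(b) If $\ell(h)>0$, then $h\le Ch_{\bar\alpha}$ for some $s$. So Theorem 2(c) applies with a larger $M$.

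If $\ell(h)=0$, there are $b_j\to\infty$ with $y_j:=1+\log(1/h(b_j))=o(b_j^{\bar\alpha})$. Let $n_j=\lceil\exp((y_jb_j^{\bar\alpha})^{1/2})\rceil$. Along this sequence, $y_j=o(L)$, $L^{1/\bar\alpha}=o(b_j)$ and $b_j\le L^{2/\bar\alpha}$. So (16) gives $e_{n_j}\ge n_j^{-o(1)}$.

(c) If $\ell(h)=\infty$, there are $b_n\ge1$ with $b_n=o(L^{1/\bar\alpha})$ and $h(b_n)\le1/n$. Then (6) and part (a) give $e_n=n^{-1/2+o(1)}$.

If $\ell(h)<\infty$, there are $b_j\to\infty$ with $h(b_j)\ge\exp(-Cb_j^{\bar\alpha})$. Let $n_j=\lceil\exp(20Cb_j^{\bar\alpha})\rceil$ with the same $C$. Then $h(b_j)\ge n_j^{-1/20}$ and $b_j\asymp L^{1/\bar\alpha}$. So (11) gives $e_{n_j}\ge n_j^{-1/2+c}$. ∎

*Proof of Theorem 5.* Suppose that $\theta$ and $\tilde\theta$ have the same first six cumulants, and let $\alpha\le\tilde\alpha$. By (1), both laws lie in $TS_\alpha$. Let $Q_\pm$ and $\tilde Q_\pm$ be their rate measures in the directions $\pm1$ in this representation.

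Let $\rho$ be the sum of the images of $\lambda^{\alpha-2}Q_\pm(d\lambda)$ under $y=\pm1/\lambda$, and define $\tilde\rho$ in the same way. Both measures are finite and compactly supported. By Fubini's theorem,

$$\kappa_{j+2}=\Gamma(j+2-\alpha)\int y^j\,\rho(dy),$$

and the same formula holds for $\tilde\rho$. So $\rho$ and $\tilde\rho$ have equal moments of orders $0,\dots,4$. Since $\rho$ is carried by $\{1/\lambda_+,-1/\lambda_-\}$,

$$\int(y-1/\lambda_+)^2(y+1/\lambda_-)^2\,\tilde\rho(dy)=0 .$$

Thus $\tilde\rho$ is carried by the same two points, and the moments of orders 0 and 1 give $\tilde\rho=\rho$.

If $\tilde\alpha>\alpha$, then $\tilde\rho$ would be absolutely continuous by (1). So $\tilde\alpha=\alpha$. The measure $\rho$ now determines $\lambda_\pm$ and $\delta_\pm$, and $\kappa_1$ determines $\mu$.

The first six moments determine the first six cumulants. The moment conditions therefore have a unique root. They are continuous in $\theta$ and have an integrable envelope on compact parameter sets. With a positive definite limiting weighting matrix, these are the conditions for consistency in Newey and McFadden (1994, Theorem 2.6). ∎

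*Proof of Corollary 1.* (a) The level follows from Theorem 1. For $n\ge1/p$ we have $\hat\alpha_{n,p}\le\hat\alpha_{n,1/n}$, and the latter is consistent by Theorem 4. So the power tends to one.

(b) Let $P$ be proper with $\alpha(P)>\alpha_0$, and represent it in $TS_{\alpha_0}$ by (1). Restrict the measures $Q_{\pm1}$ to $[0,b]$, and keep the shift for a fixed truncation function. This defines laws $P_b$, which are proper with index $\alpha_0$ for all $b$ beyond some $b_0$.

As $b\to\infty$, the Lévy measures increase to that of $P$. Hence $\varphi_{P_b}\to\varphi_P$ pointwise, and $|\varphi_{P_b}|\le|\varphi_{P_{b_0}}|\in L^1(\mathbb R)$. By Fourier inversion, the densities converge. By Scheffé's lemma, $P_b^n\to P^n$ in total variation. The rejection probability at $P$ is therefore at most $p$. ∎
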